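# Exact Endogeneity Bias in Structural Nonparametric Cointegrating Regression, and a Dichotomy for Gaussian Cocycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when kernel regression is immune to endogeneity. We assume only that the regressor's increments and the disturbance are jointly stationary and ergodic, that the disturbance is integrable, and that the regression function is uniformly continuous. First, for bandwidths that shrink slowly enough, we identify the limiting estimation error at all but a vanishing fraction of the sample points. It is the conditional mean of the disturbance, given those stationary variables that are pathwise Lipschitz functions of the regressor. When this mean is zero and a modulus of continuity is known, a single data-driven bandwidth rule is strongly consistent. Second, we show that for a recurrent regressor the conditioning variables reduce to the cointegrating residuals, in two classes of models. These are ergodic Gaussian models, and causal linear models with nonlattice innovations that either have finite variance or are scalar and attracted to a stable law. Neither class requires a scaling limit. Third, the scalar Gaussian case proves the conjecture of Lemańczyk, Lesigne and Skrenty that a real Gaussian cocycle over an ergodic Gaussian automorphism is either a coboundary or ergodic. No convergence rates are asserted.

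## 1 Introduction

A kernel regression on a stationary regressor converges to a conditional mean, and so inherits any mean dependence of the disturbance on the regressor. Wang and Phillips (2009) discovered that this bias disappears when the regressor has a unit root. In the model

$$y_t=m_0(x_t)+u_t,\qquad x_t-x_{t-1}=v_t, \tag{1.1}$$

the function $m_0$ can then be estimated without instruments. Their finding has been extended to long memory regressors (Wang and Phillips, 2016) and to tempered ones (Mosaferi and Kaiser, 2021). Duffy (2015, 2016) allows heavy tails, and obtains uniform rates on maximal domains, which hold nearly the whole sample.

These results rest on a scaling limit for $x_t$ and on its local time, while the Markov approach of Karlsen, Myklebust and Tjøstheim (2007) rests on regeneration. They supply sufficient conditions, but do not isolate the property that makes endogeneity harmless. Duffy (2015, Sec. 2.5) raises this question. He suggests that the explanation lies in a fading dependence between the disturbance and the standardised regressor. He leaves open both its formulation and its counterpart for stationary regressors.

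We answer the question for every stationary ergodic $\{(v_t,u_t)\}$ with $v_t\in\mathbb R^d$ and $\mathbb E|u_0|<\infty$, and every uniformly continuous $m_0$. Let $\mathcal S$ be the $\sigma$-field generated by the time-zero values of all bounded stationary processes $\{g_t\}$ that satisfy $|g_t-g_0|\le C|x_t-x_0|$. If the bandwidth shrinks slowly enough, the Nadaraya–Watson estimator obeys

$$\hat m(x_t)=m_0(x_t)+\beta_t+o(1),\qquad \beta_0:=\mathbb E[u_0\mid\mathcal S], \tag{1.2}$$

at all but $o(n)$ dates $t\le n$, where $\{\beta_t\}$ is stationary (Theorem 2.1). For such bandwidths, $\beta_0=0$ is therefore necessary and sufficient for consistency. When $x_t$ is stationary, this is the familiar condition $\mathbb E[u_t\mid x_t]=0$.

The harder task is to compute $\mathcal S$. We do so for recurrent regressors, in ergodic Gaussian models and in causal linear models whose innovations meet a nonlattice condition and a tail condition. The disturbance may be any integrable function of past and future shocks. In both classes, $\mathcal S$ is generated by the cointegrating residuals (Theorem 2.3). Thus nonstationarity in every direction removes the bias entirely, however slow or irregular it may be. Within these classes, and barring degeneracies, some estimator is consistent under arbitrary endogeneity if and only if $x_t$ is recurrent and not cointegrated (Theorem 2.4).

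The scalar Gaussian case is a known problem in ergodic theory. Lemańczyk, Lesigne and Skrenty (2001) conjectured that a Gaussian cocycle over an ergodic Gaussian automorphism is either a coboundary or ergodic. Danilenko and Lemańczyk (2022) proved this under mild mixing, and Marrakchi and Vaes (2022) give further sufficient conditions. We know of no earlier proof of the full statement, which is our Corollary 2.1. Rotating two independent copies of the process is a familiar device in that literature (Arano, Isono and Marrakchi, 2021). The new step is to let the angle depend on the random date at which $x_t$ returns to a given level. Stein's maximal theorem permits this, and removes the need for mixing.

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm of a matrix, and $\mathcal B$ the Borel $\sigma$-field of $\mathbb R^d$. We write $a\wedge b:=\min\{a,b\}$ and $\tau_af:=f(\cdot+a)$. All $\sigma$-fields are identified up to null sets.

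## 2 Discussion of results

### 2.1 Model and assumptions

We observe $\{(y_t,x_t)\}_{t=1}^n$, generated by (1.1). Assumptions 1–3 are in force throughout.

**Assumption 1.** $T$ is an invertible, ergodic, measure-preserving transformation of a standard probability space $(\Omega,\mathcal F,\mathbb P)$. For $t\in\mathbb Z$, $v_t=v_0\circ T^t\in\mathbb R^d$ and $u_t=u_0\circ T^t\in\mathbb R$, with $\mathbb E|u_0|<\infty$. The initial value $x_0$ is any random vector.

*Remark 2.1.* One may take $\Omega$ to be the path space of all the shocks in the model, and $T$ the time shift. A *stationary process* will always mean one of the form $g_t=g_0\circ T^t$.

**Assumption 2.** $|m_0(x)-m_0(x')|\le w(|x-x'|)$, where $w$ is nondecreasing, positive on $(0,\infty)$, and $w(0+)=0$.

**Assumption 3.** $K(x)=k(|x|)$, where $k$ is continuous and nonincreasing, $k(0)>0$, and $k=0$ on $[1,\infty)$.

With the convention $0/0=0$, the Nadaraya–Watson estimator is

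$$\hat m_h(x):=\frac{\sum_{t=1}^nK[(x_t-x)/h]\,y_t}{\sum_{t=1}^nK[(x_t-x)/h]}.$$

We measure the error of an estimate $f$ by

$$\ell_n(f):=\frac1n\sum_{t=1}^n1\wedge|f(x_t)-m_0(x_t)|.$$

*Remark 2.2.* We have $\ell_n(f_n)\to0$ exactly when $f_n-m_0\to0$ uniformly on some sequence of sets that omit only $o(n)$ observations. Such sets are maximal domains in the sense of Duffy (2015). Unlike his, they need not be observable. Our results therefore do not subsume his rates, which use much more structure.

### 2.2 Qualitative behaviour of the regressor process

Under Assumption 1, no standardisation of $x_t$ need converge. We use three qualitative notions instead. Let $s_t:=x_t-x_0$ for $t\in\mathbb Z$, so that $s_{t+k}=s_t+s_k\circ T^t$.

**Recurrence.** The *skew product*

$$\hat T(\omega,a):=(T\omega,\ a+s_1(\omega))$$

preserves the product of $\mathbb P$ and Lebesgue measure on $\Omega\times\mathbb R^d$. There are two possibilities (Schmidt, 1977; Aaronson, 1997, Sec. 8.1).

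- $\hat T$ is conservative, and $\liminf_{t\to\infty}|s_t|=0$ a.s. We then call $x_t$ *recurrent*.
- $\hat T$ is totally dissipative, and $|s_t|\to\infty$ a.s. as $|t|\to\infty$. We then call $x_t$ *transient*.

Recurrence holds if $d=1$ and $s_n/n\to0$ in probability, in particular if $\mathbb Ev_0=0$. It also holds if $d=2$ and $n^{-1/2}s_n$ has a centred Gaussian limit. See Schmidt (2006) for both facts.

**Cointegration.** Let $\mathcal C$ be the linear space of those $b\in\mathbb R^d$ for which $b^\top v_t$ is the first difference of a stationary process. The orthogonal projection of $v_t$ on $\mathcal C$ equals $z_t-z_{t-1}$, for a stationary $\mathcal C$-valued process $z_t$ that is unique up to a constant. We call $z_t$ the *cointegrating residual*, and say that $x_t$ is *cointegrated* if $\mathcal C\ne\{0\}$. For $d=1$, this means that $x_t$ is stationary up to a random constant.

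**Level variables.** A bounded random variable $g_0$ is a *level variable* if, for some constant $C$,

$$|g_t-g_0|\le C|s_t|\quad\text{for all }t\in\mathbb Z,\ \text{a.s.} \tag{2.1}$$

Let $\mathcal S$ be the $\sigma$-field generated by the level variables, and set $\beta_t:=\mathbb E[u_0\mid\mathcal S]\circ T^t$.

*Remark 2.3.* Along each sample path, $g_t$ is a Lipschitz function of $x_t$, but the function may depend on the path. Lemma 3.2 shows that $\mathcal S$ encodes a classical object, the Mackey range of the cocycle $\{s_t\}$ (Mackey, 1966). It also shows that $\mathcal S=\sigma(x_0)$ when $x_t$ is stationary.

### 2.3 The limit of the kernel estimator

**Theorem 2.1.** *There is a nonrandom sequence $\underline h_n\downarrow0$, depending on the law of $\{(v_t,u_t)\}$, with the following property. Almost surely, whenever $\underline h_n\le\bar h_n\to0$,*

$$\frac1n\sum_{t=1}^n\ \sup_{h\in[\underline h_n,\bar h_n]}1\wedge\big|\hat m_h(x_t)-m_0(x_t)-\beta_t\big|\to0. \tag{2.2}$$

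*Hence $\ell_n(\hat m_{h_n})\to\mathbb E(1\wedge|\beta_0|)$ a.s., for every possibly data-dependent bandwidth with $\underline h_n\le h_n\to0$ a.s. The limit is zero if and only if*

$$\mathbb E[u_0\mid\mathcal S]=0. \tag{E}$$

The sequence $\underline h_n$ is unknown, but we can dispense with it when $w$ is known. Let $J_n(x)$ be the largest $J\in\{0,\dots,n\}$ such that

$$|\hat m_{2^{-i}}(x)-\hat m_{2^{-j}}(x)|\le4w(2^{-i})\quad\text{for all }0\le i\le j\le J.$$

Let $\tilde m(x)$ be $\hat m_h(x)$ evaluated at $h=2^{-J_n(x)}$.

**Theorem 2.2.** *If (E) holds, then $\ell_n(\tilde m)\to0$ a.s. If $\hat T$ is ergodic and $\mathbb Eu_0=0$, then (E) holds, and in addition $\tilde m\to m_0$ uniformly on compact sets, a.s.*

Both theorems are proved in Section 5.

*Remark 2.4.* The rule defining $J_n$ is that of Lepski (1990), with a bias bound in place of a variance bound. Known regularity was used for a similar purpose by Yakowitz, Györfi, Kieffer and Morvai (1999) and by Morvai, Kulkarni and Nobel (1999). Those papers estimate a conditional mean, for regressors whose empirical distribution converges.

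### 2.4 Gaussian and linear models

In each of the following models, $\Omega$ is the path space of the shocks and $T$ is the shift. The process $\{\chi_t\}$ is stationary and independent of the other shocks. It is unrestricted apart from Assumption 1, and may be absent.

**Assumption G.** The shocks are $(\xi_t,\chi_t)$, where $\{\xi_t\}$ is a centred stationary Gaussian process with finitely or countably many coordinates. Each coordinate of $v_t$ is a finite linear combination of those of $\xi_t$.

**Assumption L.** The shocks are $(\zeta_t,\chi_t)$, where $\zeta_t=(\epsilon_t,\eta_t)$ is i.i.d. and $\epsilon_t\in\mathbb R^p$. Further:

(i) $v_t=\sum_{j\ge0}\phi_j\epsilon_{t-j}$, for any $d\times p$ matrices $\phi_j$ such that the series converges a.s.;

(ii) $|\mathbb Ee^{\mathrm i\lambda^\top\epsilon_0}|<1$ for all $\lambda\ne0$;

(iii) either $\mathbb E|\epsilon_0|^2<\infty$, or $p=1$ and $\epsilon_0$ is in the domain of attraction of a stable law.

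In both models, $u_0$ is an arbitrary integrable function of the entire path of the shocks.

**Theorem 2.3.** *Suppose that Assumption G or L holds, and that $x_t$ is recurrent. Then $\mathcal S=\sigma(z_0)$, so that*

$$\beta_t=\mathbb E[u_t\mid z_t].$$

*If moreover $x_t$ is not cointegrated, then $\hat T$ is ergodic.*

**Corollary 2.1.** *Let $T$ be an ergodic Gaussian automorphism, and $v_0$ a real random variable in its Gaussian space (first chaos). If $\sup_t\mathbb Es_t^2<\infty$, then $v_t=z_t-z_{t-1}$ with $z_0$ in that space. Otherwise $\hat T$ is ergodic.*

The proofs occupy Section 4.

*Remark 2.5.* The model of Duffy (2015) satisfies Assumption L. His regressors have a nondegenerate limit under a norming $d_n\to\infty$ with $d_n=o(n)$, so they are recurrent and not cointegrated. Theorems 2.2 and 2.3 show that consistency needs neither regular variation of the coefficients nor smoothness of the innovation law. The disturbance needs no linear structure, mixing rate or second moment. Under Assumption G with $d=1$, it suffices that $\operatorname{var}(s_t)$ be unbounded and $\mathbb Eu_0=0$.

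*Remark 2.6.* The bias can return when regressors are added. Suppose that a scalar $x_t$ as in Theorem 2.3 is not cointegrated, and that the regressor is $(x_t,x_{t-1})$. This pair is recurrent, since it differs from $(x_t,x_t)$ by a stationary process. Its cointegrating residual is proportional to $v_t$, so the limiting bias is $\mathbb E[u_t\mid v_t]$.

In these models, no other estimator can tolerate arbitrary endogeneity for a wider class of regressors.

**Theorem 2.4.** *Suppose that Assumption G or L holds, and that no $b\ne0$ has $b^\top v_0=0$ a.s. Suppose also that the shocks include an i.i.d. standard normal sequence independent of $\{x_t\}$. Then the following are equivalent.*

(i) *Some estimator has $\ell_n\to0$ in probability, for every $1$-Lipschitz $m_0$ and every integrable $u_0$ with mean zero.*

(ii) *$x_t$ is recurrent and not cointegrated.*

*When these hold, $\tilde m$ with $w(h)=h$ is such an estimator.*

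The estimator in (i) may depend on the law of the regressor. The proof is in Section 5.

### 2.5 Condition (E) as asymptotic exogeneity

Independence of $u_t$ and $x_t$ does not suffice for consistency. Let $x_t$ be a Gaussian random walk, let $\Theta$ be independent of it and uniform on $[0,2\pi)$, and put $u_t=\cos(x_t+\Theta)$. Then $(v_t,\,x_t+\Theta\bmod2\pi)$ is stationary and ergodic, and each $u_t$ is independent of the whole path of the regressor. Yet $u_0$ is a level variable, so $\beta_t=u_t$.

The idea of fading dependence becomes exact once we condition on the pre-sample history. Call $\mathcal F_t:=T^{-t}\mathcal F_0$ a *history* if these $\sigma$-fields increase and generate $\mathcal F$, and $v_0$ is $\mathcal F_0$-measurable. Define

$$\gamma_n:=\sup_f\frac1n\sum_{t=1}^n\mathbb E[u_tf(s_t)],$$

where $f$ ranges over the $\mathcal F_0$-measurable random functions that are $1$-Lipschitz and bounded by one.

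**Proposition 2.1.** *If $x_t$ is recurrent and $\{\mathcal F_t\}$ is a history, then (E) holds if and only if $\gamma_n\to0$.*

This criterion, also proved in Section 5, applies to stationary and integrated regressors alike.

## 3 Preliminaries

Let $\rho$ be the probability density on $\mathbb R^d$ proportional to $e^{-|a|}$, and put $\|f\|_\rho:=\int|f|\rho$. Then

$$\|\tau_af\|_\rho\le e^{|a|}\|f\|_\rho. \tag{3.1}$$

On $\Omega\times\mathbb R^d$, let $Q:=\mathbb P\otimes\rho(a)\,\mathrm da$ and $A(\omega,a):=a$. Let $\mathcal I$ be the $\sigma$-field of $\hat T$-invariant sets.

**Lemma 3.1.** *For $f\in L^1(Q)$, as $p,q\to\infty$,*

$$\frac{\sum_{j=-p}^q\rho(a+s_j)\,f(T^j\omega,a+s_j)}{\sum_{j=-p}^q\rho(a+s_j)}\to\mathbb E_Q[f\mid\mathcal I]\qquad Q\text{-a.s.}$$

*If $x_t$ is recurrent, the same holds for sums over $1\le j\le q$ or over $-p\le j\le0$, and their denominators diverge.*

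*Proof.* In the recurrent case, the one-sided statements are Hopf's ratio ergodic theorem for $\hat T$ and $\hat T^{-1}$ (Aaronson, 1997, Sec. 2.2). The two-sided ratio is a weighted average of the one-sided ratios.

In the transient case both series converge absolutely a.e., and their ratio $\bar f$ is invariant. For bounded invariant $F$, a change of variables in each term of the numerator gives $\mathbb E_Q[F\bar f]=\mathbb E_Q[Ff]$. ∎

A *profile* is a bounded measurable function $\Phi:\Omega\times\mathbb R^d\to\mathbb R$ such that the functions $\Phi_\omega:=\Phi(\omega,\cdot)$ share a Lipschitz constant, and

$$\Phi_{T^t\omega}=\tau_{s_t(\omega)}\Phi_\omega\quad\text{for all }t,\ \text{a.s.} \tag{3.2}$$

Its *period group* is the closed subgroup $\Pi:=\{a:\tau_a\Phi_\omega=\Phi_\omega\}$. For compact $\Gamma\subset\mathbb R^d$, put

$$o_\Gamma(\omega):=\min_{a\in\Gamma}\|\tau_a\Phi_\omega-\Phi_\omega\|_\rho.$$

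The event $\{o_\Gamma=0\}=\{\Pi\cap\Gamma\neq\emptyset\}$ is $T$-invariant, and so has probability zero or one. Applying this to a countable base of closed balls shows that $\Pi$ is nonrandom. In particular, $o_\Gamma>0$ a.s. whenever $\Gamma\cap\Pi=\emptyset$.

**Lemma 3.2.**

(i) *$g_0$ is a level variable if and only if $g_0=\Phi(\cdot,0)$ for some profile $\Phi$. The profile may be given the same bound and Lipschitz constant as $g_0$.*

(ii) *Every bounded $\hat T$-invariant function is an a.e. limit of functions $\Phi(\omega,-a)$, with $\Phi$ a profile.*

(iii) *$\mathcal I\vee\sigma(A)=\mathcal S\otimes\mathcal B$.*

(iv) *$\sigma(z_0)\subset\mathcal S$, with equality if the period group of every profile contains $\mathcal C^\perp$.*

*Proof.* (i) Sufficiency follows from (3.2). For necessity, take $C$ from (2.1) and set

$$\Phi(\omega,y):=\|g_0\|_\infty\wedge\inf_{t\in\mathbb Z}\{g_t+C|y-s_t|\}.$$

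(ii) If $F$ is bounded and invariant, and $\kappa$ is a smooth compactly supported density, then $\int F(\omega,a)\kappa(-y-a)\,\mathrm da$ is a profile. Let $\kappa$ run through the rescalings of a fixed mollifier.

(iii) Translates of profiles are profiles. By (i) and continuity in $y$, every profile is thus $\mathcal S\otimes\mathcal B$-measurable. Together with (ii), this gives one inclusion. Conversely, $\Phi(\omega,y-a)$ is $\hat T$-invariant for each $y$, and continuous in $y$. Setting $y=A$ shows that $\Phi(\cdot,0)$ is $\mathcal I\vee\sigma(A)$-measurable.

(iv) Since $|z_t-z_0|\le|s_t|$, bounded Lipschitz functions of $z_0$ are level variables. Now let $\Phi$ be a profile with $\mathcal C^\perp\subset\Pi$. Since $s_1-(z_1-z_0)\in\mathcal C^\perp$, the variable $\Phi(\omega,y-z_0)$ is $T$-invariant for each $y$. By ergodicity and continuity it equals a nonrandom $f(y)$ for all $y$, a.s. Thus $\Phi(\cdot,0)=f(z_0)$. ∎

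**Lemma 3.3.** *If $x_t$ is recurrent and $\{\mathcal F_t\}$ is a history, then $\Phi(\cdot,y)$ is $\mathcal F_0$-measurable for every profile $\Phi$ and every $y$.*

*Proof.* Let $f$ be bounded and $\mathcal F_k\otimes\mathcal B$-measurable, with $k\ge0$. Apply Lemma 3.1 to sums over $-p\le j\le0$. The denominator, and the terms of the numerator with $j\le-k$, are $\mathcal F_0\otimes\mathcal B$-measurable. The other terms do not affect the limit, since the denominator diverges. So $\mathbb E_Q[f\mid\mathcal I]$ is $\mathcal F_0\otimes\mathcal B$-measurable.

Such $f$ are dense in $L^1(Q)$, whence $\mathcal I\subset\mathcal F_0\otimes\mathcal B$. Apply this to $\Phi(\omega,-a)$, and use continuity in $a$. ∎

We shall also need the following consequence of the maximal theorem of Stein (1970, Ch. III, Sec. 3).

**Lemma 3.4.** *Let $\{P_r\}_{r\ge0}$ be a strongly continuous semigroup of self-adjoint Markov operators on $L^2(\mathbb P)$, and let $f\in L^2(\mathbb P)$. Then $P_rf\to f$ a.s., as $r\to0$ through any fixed countable set.*

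## 4 Controlling the periods of a profile

Theorem 2.3 rests on the following result.

**Proposition 4.1.** *Suppose that Assumption G or L holds, and that $x_t$ is recurrent. If some profile has a discrete period group, then $\mathcal C=\mathbb R^d$.*

We deduce the theorem first, and then prove the proposition in each model.

*Proof of Theorem 2.3.* Let $\Phi$ be a profile. As a closed subgroup of $\mathbb R^d$, its period group is the direct sum of a linear subspace $V$ and a discrete subgroup of $V^\perp$.

Suppose $V^\perp\ne\{0\}$. The projection of $x_t$ on $V^\perp$ is recurrent, and again satisfies Assumption G or L. The restriction of $\Phi$ to $\Omega\times V^\perp$ is a profile for this projection, with a discrete period group. So Proposition 4.1 gives $V^\perp\subset\mathcal C$.

In every case, therefore, $\mathcal C^\perp\subset V$, and Lemma 3.2(iv) yields $\mathcal S=\sigma(z_0)$. If $\mathcal C=\{0\}$, every profile is constant in $y$, and hence nonrandom by ergodicity. Then $\hat T$ is ergodic by Lemma 3.2(ii). ∎

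In Sections 4.1 and 4.2, $\Phi$ is a profile with a discrete period group $\Pi$. Fix $r\in(0,1]$ so small that

$$\Gamma:=\{a:r/4\le|a|\le6r\}$$

is disjoint from $\Pi$.

### 4.1 Proof of Proposition 4.1 under Assumption G

Let $\sigma_t^2:=\mathbb E|s_t|^2$. Then $\sigma_{-t}=\sigma_t$ and $\sigma_{t+k}\le\sigma_t+\sigma_k$.

If $\{\sigma_t\}$ is bounded, then $z^{(N)}:=-N^{-1}\sum_{t=1}^Ns_t$ has a weak limit point $z_0$ in $L^2$. Since

$$z^{(N)}\circ T-z^{(N)}=v_1-N^{-1}(s_{N+1}-s_1), \tag{4.1}$$

we obtain $v_1=z_1-z_0$, as required. We now suppose that $\{\sigma_t\}$ is unbounded, and derive a contradiction in four steps.

**(a) Small rotations barely move the profile.** Let $\xi'$ be an independent copy of $\xi$, and let $\mathbb E'$ denote integration over $\xi'$ alone. For $\omega=(\xi,\chi)$, define

$$\omega^\theta:=(\xi\cos\theta+\xi'\sin\theta,\ \chi),$$

which has law $\mathbb P$. The operators $f\mapsto\mathbb E'f(\omega^\theta)$, indexed by $-\log\cos\theta$, form the Ornstein–Uhlenbeck semigroup, to which Lemma 3.4 applies.

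For each $t$ with $\sigma_t\ge2$, let $\theta_t:=\arcsin(r/\sigma_t)$ and

$$\Delta_t(\omega):=\mathbb E'\|\Phi_{\omega^{\theta_t}}-\Phi_\omega\|_\rho.$$

Let $\{f_i\}$ be a countable dense subset of $L^1(\rho)$. Apply Lemma 3.4 to each function $\omega\mapsto\|\Phi_\omega-f_i\|_\rho$. By the triangle inequality, almost surely

$$\lim_{R\to\infty}\ \sup_{t:\,\sigma_t>R}\Delta_t(\omega)\le2\inf_i\|\Phi_\omega-f_i\|_\rho=0. \tag{4.2}$$

**(b) At a return date, the rotation translates the profile.** We claim that for each $t$ with $\sigma_t\ge2$,

$$o_\Gamma(\omega)\le8e^6\,[\Delta_t(\omega)+\Delta_t(T^t\omega)]\quad\text{a.s. on }\{|s_t|\le1\}. \tag{4.3}$$

Write $\theta=\theta_t$ and $s=s_t(\omega)$, and suppose $|s|\le1$. By linearity,

$$s^*:=s_t(\omega^\theta)=s\cos\theta+Z,$$

where $Z$ is a centred Gaussian vector that depends only on $\xi'$. It has $\mathbb E'|Z|^2=r^2$ and $\mathbb E'|Z|^4\le3r^4$. By the Paley–Zygmund and Chebyshev inequalities, the event $\{r/2\le|Z|\le4r\}$ has probability at least $3/16-1/16=1/8$.

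Since $1-\cos\theta\le r^2/\sigma_t^2\le r/4$, on this event we have $s^*-s\in\Gamma$ and $|s^*|\le5$. There, (3.1) and (3.2) give

$$\begin{aligned}
o_\Gamma(\omega)&\le e\,\|\tau_{s^*}\Phi_\omega-\tau_s\Phi_\omega\|_\rho\\
&\le e\,\|\tau_{s^*}\Phi_\omega-\tau_{s^*}\Phi_{\omega^\theta}\|_\rho+e\,\|\tau_{s^*}\Phi_{\omega^\theta}-\tau_s\Phi_\omega\|_\rho\\
&\le e^6\|\Phi_\omega-\Phi_{\omega^\theta}\|_\rho+e\,\|\Phi_{T^t(\omega^\theta)}-\Phi_{T^t\omega}\|_\rho.
\end{aligned}$$

The rotation commutes with the shift, and $\xi'$ is stationary. So the last norm has $\mathbb E'$-mean $\Delta_t(T^t\omega)$. Integrating over $\xi'$ proves (4.3).

**(c) Returns occur only at lags of bounded variance.** Recall that $o_\Gamma>0$ a.s. By (4.2), there are $\delta>0$ and $R\ge2$ such that

$$G:=\Big\{o_\Gamma>16e^6\delta,\ \sup_{t:\,\sigma_t>R}\Delta_t\le\delta\Big\}$$

has positive probability. Let $\Lambda_R:=\{t\in\mathbb Z:\sigma_t\le R\}$. By (4.3) and stationarity, almost surely, for all $i,j\in\mathbb Z$,

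$$T^i\omega\in G,\quad T^j\omega\in G,\quad|s_j-s_i|\le1\qquad\Longrightarrow\qquad j-i\in\Lambda_R. \tag{4.4}$$

Since $\hat T$ is conservative, almost every point of $G\times\{|a|\le1/2\}$ returns to that set infinitely often. By (4.4), $\Lambda_R$ is infinite. Being symmetric, it is unbounded above.

**(d) The contradiction.** We claim that $\Lambda_{2R}$ contains an infinite sequence $\{t_i\}$ with $t_i-t_j\notin\Lambda_R$ for all $i\ne j$. The argument adapts the proof of Weil's lemma on monothetic groups (Hewitt and Ross, 1963, Thm. 9.1).

If the claim fails, a greedy selection of the $t_i$ terminates. Then $\Lambda_{2R}\subset\bigcup_{i\le N}(t_i+\Lambda_R)$ for some finite $N$. Choose $q\in\Lambda_R$ so large that $t_i+q\ge1$ for all $i\le N$, and let $L:=\max_{i\le N}(t_i+q)$.

Every $t\in\Lambda_{2R}$ has $t-t_i\in\Lambda_R$ for some $i$, and hence $t-(t_i+q)\in\Lambda_{2R}$. So from any point of $\Lambda_{2R}$ we can descend indefinitely within $\Lambda_{2R}$, by steps of length between $1$ and $L$. As $\Lambda_{2R}$ is unbounded above, every integer lies within $L$ of it. Thus $\sup_t\sigma_t\le2R+L\sigma_1$, contrary to hypothesis. This proves the claim.

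Now choose $c$ so that $4R^2/c^2\le\mathbb P(G)/2$. By Chebyshev's inequality, each event $\{T^{t_i}\omega\in G,\ |s_{t_i}|\le c\}$ has probability at least $\mathbb P(G)/2$. With positive probability, therefore, infinitely many of them occur. Two of the corresponding points $s_{t_i}$ must then lie within unit distance of each other. This contradicts (4.4). ∎

*Proof of Corollary 2.1.* Let the coordinates of $\xi_0$ be $v_0$ together with an orthonormal basis of the Gaussian space. Then Assumption G holds, and $x_t$ is recurrent because $\mathbb Ev_0=0$. If $\{\sigma_t\}$ is bounded, (4.1) supplies $z_0$ in the Gaussian space. Otherwise the Gaussian variables $s_t$ are not tight, so $\mathcal C=\{0\}$, and Theorem 2.3 applies. ∎

### 4.2 Proof of Proposition 4.1 under Assumption L

We perturb remote innovations, in the spirit of Mineka's (1973) analysis of tail events for sums of independent variables. Let $a_j:=\phi_0+\dots+\phi_j$. Let $\{\zeta_t'\}$ be an independent copy of $\{\zeta_t\}$, and put $\tilde\epsilon:=\epsilon_0'-\epsilon_0$.

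We first record three consequences of Assumption L.

1. *If $M\tilde\epsilon\in\Pi$ a.s. for a matrix $M$, then $M=0$.* Since $\Pi$ is discrete, the vectors $\lambda$ with $\lambda^\top\Pi\subset2\pi\mathbb Z$ span $\mathbb R^d$. By L(ii), each of them has $M^\top\lambda=0$.

2. *$\phi_j\to0$.* By L(i), $\phi_j\tilde\epsilon\to0$ in probability. By L(ii), the support of $\tilde\epsilon$ spans $\mathbb R^p$.

3. *There is a $C$ such that, for all $M$ of sufficiently small norm,*

$$\mathbb P\{|M\tilde\epsilon|>1\}\le C\,\mathbb E\big[|M\tilde\epsilon|^2;\ |M\tilde\epsilon|\le1\big]. \tag{4.5}$$

To see (4.5) when the variance is finite, note that the left side is $O(\|M\|^2)$, while the expectation on the right is at least a positive multiple of $\|M\|^2$. In the other case, $\tilde\epsilon$ is attracted to a stable law of some index $\alpha\in(0,2]$. Then $x^2\mathbb P\{|\tilde\epsilon|>x\}/\mathbb E[\tilde\epsilon^2;|\tilde\epsilon|\le x]\to(2-\alpha)/\alpha$ (Feller, 1971, Sec. XVII.5).

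**(a) Remote modifications produce periods.** An *$l$-modification* is a random element $\omega^*$, of law $\mathbb P$, that differs from $\omega$ only in the coordinates $\zeta_{-j}$ with $l\le j<k$, for some nonrandom $k$. Set

$$D:=\sum_{l\le j<k}a_j(\epsilon^*_{-j}-\epsilon_{-j}).$$

By (3.2), $\Phi_\omega$ is the translate of $\Phi_{T^{-k}\omega}$ by $v_0+\dots+v_{-k+1}$. The modification changes this sum by $D$. It leaves $\Phi_{T^{-k}\omega}$ unchanged, by Lemma 3.3 applied to the natural filtration of the shocks. Hence $\Phi_{\omega^*}=\tau_D\Phi_\omega$ a.s.

Let $\Phi^{(l)}$ be the conditional expectation of $\Phi$ given $\chi$ and $\{\zeta_t\}_{t>-l}$. It takes the same value at $\omega$ and $\omega^*$. By martingale convergence,

$$\mathbb E\|\Phi_{\omega^*}-\Phi_\omega\|_\rho\le2\,\mathbb E\|\Phi_\omega-\Phi^{(l)}_\omega\|_\rho\to0\quad\text{as }l\to\infty.$$

If $\Gamma'$ is compact and disjoint from $\Pi$, then $o_{\Gamma'}>0$ a.s. So along any sequence of $l$-modifications with $l\to\infty$,

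$$\mathbb P\{D\in\Gamma'\}\le\mathbb P\{o_{\Gamma'}(\omega)\le\|\Phi_{\omega^*}-\Phi_\omega\|_\rho\}\to0. \tag{4.6}$$

In particular, if $D$ converges in law to $M\tilde\epsilon$, then $M\tilde\epsilon\in\Pi$ a.s., and so $M=0$.

**(b) $a_j\to0$.** Suppose that $\{a_j\}$ is not Cauchy. Since $\phi_j\to0$, there is a $c>0$ such that $c\le\|a_j-a_i\|\le2c$ for arbitrarily large $i<j$. Along a subsequence, $a_j-a_i\to M\ne0$. Exchanging $\zeta_{-i}$ with $\zeta_{-j}$ gives

$$D=(a_j-a_i)(\epsilon_{-i}-\epsilon_{-j}),$$

which contradicts (a). Thus $a_j$ has a limit. Replacing $\zeta_{-j}$ by $\zeta'_{-j}$, and using (a) again, shows that the limit is zero.

**(c) Convergence of the level.** Define

$$X_j:=a_j(\epsilon'_{-j}-\epsilon_{-j})\,\mathbf 1\{|a_j(\epsilon'_{-j}-\epsilon_{-j})|\le r\}.$$

These vectors are independent, symmetric and bounded by $r$. Suppose that $\sum_j\mathbb E|X_j|^2=\infty$. For each $l$, we may then choose $k$ so that $\varsigma^2:=\sum_{l\le j<k}\mathbb E|X_j|^2\in[r^2,2r^2]$.

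For $l\le j<k$, replace $\zeta_{-j}$ by $\zeta'_{-j}$ whenever the indicator in $X_j$ equals one. That event is symmetric in $(\zeta_{-j},\zeta'_{-j})$, so the law of $\omega$ is preserved. We obtain an $l$-modification with

$$D=\sum_{l\le j<k}X_j,\qquad\mathbb E|D|^2=\varsigma^2,\qquad\mathbb E|D|^4\le3\varsigma^4+r^2\varsigma^2\le4\varsigma^4.$$

The Paley–Zygmund and Chebyshev inequalities give

$$\mathbb P\{D\in\Gamma\}\ge\mathbb P\{\varsigma/2\le|D|\le4\varsigma\}\ge\tfrac9{64}-\tfrac1{16}>0,$$

which contradicts (4.6).

Thus $\sum_j\mathbb E|X_j|^2<\infty$. By (b), and (4.5) with $M=a_j/r$, we also have $\sum_j\mathbb P\{|a_j\tilde\epsilon|>r\}<\infty$. The three-series theorem shows that $\sum_ja_j(\epsilon_{-j}-\epsilon'_{-j})$ converges a.s. By Fubini's theorem, there are nonrandom vectors $c_j$ for which

$$z_t:=\sum_{j\ge0}a_j(\epsilon_{t-j}-c_j)$$

converges a.s. This process is stationary. Since $a_k\to0$, taking limits in probability gives

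$$z_t-z_{t-1}=\lim_{k\to\infty}\Big[\sum_{j=0}^k\phi_j\epsilon_{t-j}-a_k\epsilon_{t-k-1}\Big]=v_t.$$

Hence $\mathcal C=\mathbb R^d$. ∎

## 5 Proofs of the estimation results

Maximal domains allow us to view the sample from a typical observation, and this restores stationarity. Define

$$U_{p,q}(h):=\frac{\sum_{j=-p}^qK(s_j/h)\,u_j}{\sum_{j=-p}^qK(s_j/h)}.$$

By Assumptions 2 and 3, for $1\le t\le n$,

$$\big|\hat m_h(x_t)-m_0(x_t)-U_{t-1,n-t}(h)\circ T^t\big|\le w(h). \tag{5.1}$$

**Lemma 5.1.** *Almost surely, $U_{p,q}(h)$ converges to a limit $U(h)$ as $p,q\to\infty$, uniformly on compact subsets of $(0,\infty)$, and $U(h)\to\beta_0$ as $h\to0$. Under (E), $U\equiv0$ a.s.*

*Proof.* We work under $Q$. Let $\mu$ be a regular conditional distribution of $A$ given $\mathcal I$. By Lemma 3.2(iii) and the independence of $A$ and $\omega$,

$$\beta_0=\mathbb E_Q[u_0\mid\mathcal I\vee\sigma(A)]=b(A)$$

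for some $\mathcal I\otimes\mathcal B$-measurable random function $b$. Under (E) we may take $b=0$. For bounded Borel $\varphi$, it follows that $\mathbb E_Q[u_0\varphi(A)\mid\mathcal I]=\int\varphi b\,\mathrm d\mu$.

Apply Lemma 3.1 to $|u_0|$, to $\varphi(A)$ and to $u_0\varphi(A)$, for $\varphi$ in a countable dense subset of $C_0(\mathbb R^d)$. For $Q$-almost every $(\omega,a)$, we obtain

$$\frac{\sum_{j=-p}^q(\rho\varphi)(a+s_j)\,(1,u_j)}{\sum_{j=-p}^q\rho(a+s_j)}\to\Big(\int\varphi\,\mathrm d\mu,\ \int\varphi b\,\mathrm d\mu\Big). \tag{5.2}$$

The convergence for $|u_0|$ bounds the norms of these linear functionals of $\varphi$, for large $p$ and $q$. So (5.2) holds for all $\varphi\in C_0(\mathbb R^d)$, uniformly over compact sets of such functions.

Take $\varphi_h(y):=K[(y-a)/h]/\rho(y)$. Almost surely $a$ lies in the support of $\mu$, so $\int\varphi_h\,\mathrm d\mu$ is positive and nondecreasing in $h$. This gives the locally uniform convergence of $U_{p,q}(h)$, with

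$$U(h)=\frac{\int\varphi_hb\,\mathrm d\mu}{\int\varphi_h\,\mathrm d\mu}.$$

Now $K(\cdot/h)$ is a mixture of indicators of centred balls with radii at most $h$. Writing $B(a,r)$ for a closed ball, we deduce that

$$|U(h)-b(a)|\le e^{2h}\sup_{0<r\le h}\frac1{\mu(B(a,r))}\int_{B(a,r)}|b-b(a)|\,\mathrm d\mu.$$

For fixed $(\mu,b)$, the right side tends to zero at $\mu$-almost every $a$, by the Lebesgue–Besicovitch differentiation theorem (Evans and Gariepy, 1992, Sec. 1.7). Since $\mu$ is the conditional law of $A$ given $\mathcal I$, it does so at $a=A$, $Q$-a.s. Finally, neither $U_{p,q}$ nor $\beta_0$ depends on $a$, so these conclusions hold $\mathbb P$-a.s. ∎

*Proof of Theorem 2.1.* For each $k\ge1$, Lemma 5.1 provides an $N_k$ such that

$$E_k:=\Big\{\sup_{p,q\ge N_k}\ \sup_{h\in[1/k,1]}|U_{p,q}(h)-U(h)|>1/k\Big\}$$

has probability less than $1/k$. By Birkhoff's theorem, there is a strictly increasing sequence $n_k\ge kN_k$ with

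$$\mathbb P\Big\{\frac1n\sum_{t=1}^n\mathbf 1_{E_k}\circ T^t>\frac1k\ \text{ for some }n\ge n_k\Big\}\le2^{-k}.$$

Set $\underline h_n:=1/k$ for $n_k\le n<n_{k+1}$, and $\underline h_n:=1$ for $n<n_1$. By the Borel–Cantelli lemma, almost surely for all large $n$, at most $3n/k$ dates $t\le n$ have $T^t\omega\in E_k$ or $(t-1)\wedge(n-t)<N_k$.

For rational $\delta\in(0,1]$, let $W_\delta:=1\wedge\sup_{h\le\delta}|U(h)-\beta_0|$. By (5.1), the left side of (2.2) is eventually at most

$$4\underline h_n+w(\bar h_n)+\frac1n\sum_{t=1}^nW_\delta\circ T^t.$$

This converges a.s. to $\mathbb EW_\delta$, which tends to zero with $\delta$ by Lemma 5.1. That proves (2.2). The remaining assertions follow on applying Birkhoff's theorem to $1\wedge|\beta_0|$. ∎

*Proof of Theorem 2.2.* Fix $J\le n$, and suppose that at some point $x$,

$$|\hat m_{2^{-i}}(x)-m_0(x)|\le2w(2^{-i})\quad\text{for all }i\le J. \tag{5.3}$$

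Then $J_n(x)\ge J$, and hence $|\tilde m(x)-m_0(x)|\le6w(2^{-J})$.

Under (E), Lemma 5.1 shows that the event

$$\Big\{\sup_{p,q\ge N}|U_{p,q}(2^{-i})|\le w(2^{-i})\ \text{ for all }i\le J\Big\}$$

has probability tending to one as $N\to\infty$. By (5.1) and Birkhoff's theorem, (5.3) holds at $x=x_t$ for all but $o(n)$ dates, a.s. Letting $J\to\infty$ gives $\ell_n(\tilde m)\to0$.

Now let $\hat T$ be ergodic and $\mathbb Eu_0=0$. Then $\mathcal S$ is trivial by Lemma 3.2(iii), so (E) holds. Also $x_t$ is recurrent, because an invertible ergodic transformation of a nonatomic space is conservative. Thus (5.2) holds for sums over $1\le j\le n$, with $\mu(\mathrm dy)=\rho(y)\,\mathrm dy$ and $b=0$.

Apply it to the functions

$$y\mapsto K[(y-a+x_0-x)/h]/\rho(y).$$

For fixed $h$ and for $x$ in a compact set, these form a compact family, and each has $\mu$-integral $h^d\int K>0$. So (5.3) eventually holds throughout that set, for each $J$, a.s. ∎

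*Proof of Theorem 2.4.* That (ii) implies (i), with the estimator $\tilde m$, follows from Theorems 2.2 and 2.3. Conversely, let $\check m$ be an estimator as in (i). By dominated convergence, $\mathbb E\ell_n(\check m)\to0$ also when $m_0$ is drawn independently from any prior on the $1$-Lipschitz functions. We rule out transience and cointegration in turn.

Suppose that $x_t$ is transient, and let $u_t$ be the independent normal sequence. Partition $\mathbb R^d$ into unit cubes by a uniformly shifted grid. On each cube, let $m_0(x)$ be an independent random sign times the distance from $x$ to the boundary of the cube. This function is $1$-Lipschitz and bounded by $1/2$.

The cube containing $x_t$ holds at most

$$N_t:=\#\{j\in\mathbb Z:|x_j-x_t|\le\sqrt d\}$$

observations, and $N_t$ is stationary and finite. Condition on the regressors, the grid and all the other signs. Guessing the sign of this cube is then a test between two opposite normal mean vectors, of length at most $\sqrt{N_t}/2$. Any guess errs with probability at least $\Psi(\sqrt{N_t}/2)$, where $\Psi$ is the standard normal upper tail.

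If $\check m(x_t)$ has the wrong sign, its error is at least $|m_0(x_t)|$. Averaging over the grid, this quantity has a constant mean $c_d>0$. Hence $\mathbb E\ell_n(\check m)\ge c_d\,\mathbb E\Psi(\sqrt{N_0}/2)>0$ for all $n$, a contradiction.

Suppose instead that $x_t$ is cointegrated. Then $z_0$ is nondegenerate, so $\cos(\lambda^\top z_0+\vartheta)$ is nondegenerate for some nonzero $\lambda\in\mathcal C$ and some $\vartheta$. Let $\kappa:=1/(4|\lambda|)$, and define

$$\begin{aligned}
u_t&:=\kappa\,[\cos(\lambda^\top z_t+\vartheta)-\mathbb E\cos(\lambda^\top z_0+\vartheta)],\\
f_\alpha(x)&:=\alpha_1\cos(\lambda^\top x)+\alpha_2\sin(\lambda^\top x)+\alpha_3.
\end{aligned}$$

Each $f_\alpha$ with $|\alpha|\le4\kappa$ is $1$-Lipschitz. Since $\lambda^\top(z_t-x_t)$ does not depend on $t$, there is a random $\alpha^*$, with $|\alpha^*|\le2\kappa$, such that $u_t=f_{\alpha^*}(x_t)$ for all $t$. The models $(f_\alpha,u)$ and $(f_{\alpha+\alpha^*},0)$ therefore generate identical data.

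Let $L_n^u(\alpha)$ and $L_n^0(\alpha)$ be the losses of $\check m$ in the models $(f_\alpha,u)$ and $(f_\alpha,0)$. The triangle inequality gives

$$\frac1n\sum_{t=1}^n1\wedge|u_t|\le L_n^u(\alpha)+L_n^0(\alpha+\alpha^*).$$

Integrate over $|\alpha|\le2\kappa$ and take expectations. The right side is then at most $\int_{|\alpha|\le4\kappa}\mathbb E[L_n^u(\alpha)+L_n^0(\alpha)]\,\mathrm d\alpha$, which tends to zero. The left side is a positive constant, again a contradiction. ∎

*Proof of Proposition 2.1.* Let $\mathscr L$ be the set of level variables that are bounded by one and satisfy (2.1) with $C=1$. Put $\gamma:=\sup_{g_0\in\mathscr L}\mathbb E[u_0g_0]$. The level variables form an algebra containing the constants. By the monotone class theorem, (E) is therefore equivalent to $\gamma=0$. We show that $\gamma_n\to\gamma$.

Given $g_0\in\mathscr L$, the profile of Lemma 3.2(i) is admissible in the definition of $\gamma_n$, by Lemma 3.3. It satisfies $\Phi_\omega(s_t)=g_t$, so $\gamma_n\ge\gamma$.

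Conversely, choose an admissible $f_n$ that attains $\gamma_n$ to within $1/n$, and set

$$g^{(n)}(\omega):=\frac1n\sum_{t=1}^nf_n(T^{-t}\omega,\,-s_{-t}(\omega)).$$

By stationarity, $\mathbb E[u_0g^{(n)}]\ge\gamma_n-1/n$. Shifting the index of summation gives

$$|g^{(n)}\circ T^k-g^{(n)}|\le|s_k|+2|k|/n.$$

Since $|g^{(n)}|\le1$, every subsequence has a further subsequence that converges weak-$*$ in $L^\infty$. By the last display, its limit belongs to $\mathscr L$. Hence $\limsup_n\gamma_n\le\gamma$. ∎
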